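# A Complexity Dichotomy for First-Price Pacing Equilibria with Quality Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price pacing equilibria are regarded as tractable because they solve an Eisenberg–Gale program. That program requires the platform to rank ads by exactly what it bills, an assumption that fails under quality scores or miscalibrated click predictions. We classify what happens without it, for every fixed polytope of feasible allocations. Call an auction format *pairwise* if every tie between two adjacent outcomes involves only two campaigns. For pairwise formats, including $K$-slot and position auctions of any size, an exact equilibrium can be computed in polynomial time, and its bids are generically unique. The algorithm is a reduction to mean-payoff games, which were recently shown to be solvable in polynomial time, and we give a reduction in the other direction as well. For every other format, approximating an equilibrium to a constant is PPAD-complete and uniqueness fails robustly, even if every quality score is $1$ or $1+\eta$ for an arbitrarily small $\eta>0$. Two slots with ad-dependent position effects are already hard.

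## 1 Introduction

Ad platforms enforce budgets by pacing: they lower a campaign's bid until its spend fits. When each request sells one slot at first price, the resulting *first-price pacing equilibrium* (FPPE) has unique bids and solves a convex program [8]. Xie et al. [21] extend the program to several slots and solve it at production scale. Afiouni and Kroer [1] extend it to pay-your-bid mechanisms that maximize total payment over a general feasible set. Second-price pacing, in contrast, is PPAD-complete [5]. Together these results suggest that first-price payment is what makes pacing tractable.

The convex programs share a further assumption: an ad's ranking score equals its expected payment. A platform violates it by weighting bids for relevance. It also violates it by ranking on predicted clicks and billing real ones.

A small example shows what changes. Take two campaigns with unit budgets and high bid caps, and two single-slot requests. Each campaign has click rate $1$ on its own request and $1/2$ on the other. The platform ranks it with weight $1$ on its own request and $\gamma$ on the other. For $\gamma<1$ each campaign wins its own request and bids $1$. For $\gamma>1$ each wins the other's request and bids $2$. An arbitrarily small change in the scores thus doubles every cost per click.

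We determine which auctions remain tractable once ranking and billing differ. The answer depends only on the edges of the polytope of feasible allocations (Table 1).

| Auction format | Ranking equals billing | Arbitrary quality scores (this paper) |
|---|---|---|
| Pairwise | convex program [1, 8, 21] | exact in polynomial time; generically unique |
| Any other | convex program [1] | PPAD-complete; robustly non-unique |

*Table 1: First-price pacing with and without quality scores.*

**Application: counterfactual price anchors.** Xie et al. propose a campaign's equilibrium bid as its *price anchor*. They name changes of scoring rule as a prospective use, and position-dependent values as an open question. In their $K$-slot model, we show that the anchor can be computed exactly under every multiplicative scoring rule and is unique under almost every one. Combining such rules with position-dependent values destroys both properties.

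**Why games.** With quality scores, a request can matter a great deal to one bidder's budget and little to its rival's. The first bidder must then follow the rival's bid, while the rival is unaffected. Bids therefore propagate along a directed graph through minima and maxima, as values do in a two-player game. A tie among three campaigns adds negation with gain above one, which is enough to simulate arbitrary circuits.

**Contributions.**

- **A dichotomy** (Section 3). Theorem 3.4 classifies every finite family of formats. Among downward-closed set systems, the tractable formats are the matroids.
- **An exact algorithm** (Sections 4 and 5). It needs no potential function. It also solves linear Fisher markets with arbitrary buyer-specific ad valorem taxes.
- **Hardness** (Section 6). Every non-pairwise format is PPAD-complete, and single-slot markets already encode mean-payoff games.

## 2 Related Work

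**Closest work.** We keep the equilibrium notion of Xie et al. [21] and their plan of smoothing the allocation in log-bid coordinates. Their analysis rests on spend minus budget being a gradient, which is no longer true here. Afiouni and Kroer [1] go beyond convex programs for *payment-monotone* mechanisms. They prove existence and conditional uniqueness, and give dynamics that approximate an equilibrium of a perturbed mechanism. We know of no earlier exact polynomial-time algorithm under general quality scores, and no earlier PPAD-hardness result for this first-price equilibrium notion.

**Hardness of pacing.** Chen, Kroer, and Kumar [5] prove PPAD-completeness for second-price auctions. Liu [15] obtains tight inapproximability from Pure-Circuit [9], using a geometric wire to limit feedback. Our buffers serve the same purpose. Filos-Ratsikas et al. [12] study Nash equilibria of first-price pacing games, which are a different solution concept.

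**Market-equilibrium computation.** The single-slot market without quality scores has a strongly polynomial algorithm [14]. Codenotti et al. [7] introduced the computational study of markets with taxes and solved several special cases. Our dichotomy is similar in spirit to the theorem of Chen, Paparas, and Yannakakis [6] that non-monotone utilities make exchange markets hard. Pairwise formats are close relatives of polybasic polyhedra [13].

**Games and fixed points.** Lu, Xiao, and Fang [16], building on a search method of OpenAI, solve deterministic discounted games in polynomial time. Explicit bounds for mean-payoff games appear in [25]. For general $\ell_\infty$ contractions, see [20] and the solver of Fearnley discussed in [25]. We use only the result on deterministic games.

## 3 First-Price Pacing with Quality Scores

### 3.1 Setting and notation

Campaign $j\in\{1,\dots,M\}$ has a budget $B_j>0$ and places a bid $0<b_j\le\mathrm{cap}_j$. A *format* is a nonempty rational polytope $P\subseteq[0,1]^d$ of feasible allocations. Request $i$ has a format $P_i$ whose coordinates are assigned to distinct campaigns, its *candidates*. The $K$-slot format is $\{\mathbf p\in[0,1]^d:\sum_jp_j=K\}$.

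Each candidate has a *ranking weight* $q_{ij}>0$ and a *billing rate* $r_{ij}>0$. The ratio $q_{ij}/r_{ij}$ is its *quality score*. Scores, billed results, and spend are
$$s_{ij}=q_{ij}b_j,\qquad u_j=\sum_ir_{ij}p_{ij},\qquad S_j=b_ju_j .$$
The model of [21] is the case of $K$-slot formats with $q=r$. In computational statements the data are rational, with encoding length $L$.

**Definition 3.1 (Equilibrium).** The pair $(\mathbf b,\mathbf p)$ is a *$\delta$-FPPE* if

1. each $\mathbf p_i$ maximizes $\mathbf s_i\cdot\mathbf p_i$ over $P_i$;
2. $S_j\le(1+\delta)B_j$ for all $j$;
3. $S_j<(1-\delta)B_j$ implies $b_j=\mathrm{cap}_j$.

An *FPPE* is a $0$-FPPE.

Position auctions need no separate treatment. With common slot effects $a_1\ge\dots\ge a_d\ge a_{d+1}=0$, the feasible set is the Minkowski sum of the $K$-slot formats scaled by $a_K-a_{K+1}$. Optimal faces add under Minkowski sums, so the auction is equivalent to at most $d$ requests of $K$-slot type.

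### 3.2 Pairwise formats

**Definition 3.2.** An edge of $P$ is *contested* if it is the optimal face for some strictly positive score vector. The format is *pairwise* if the endpoints of every contested edge differ in exactly two coordinates.

Let $P$ be pairwise and write $\mathbf y=\log\mathbf s$. A contested edge has a direction $\Delta$ with two nonzero entries $\Delta_j>0>\Delta_k$. It can be optimal only on the hyperplane $y_j-y_k=\log(-\Delta_k/\Delta_j)$, which we call a *wall* between $j$ and $k$.

Writing any wall that involves $j$ as $y_j-y_k=\ell$, we say that $j$ is *ahead* of it when $y_j-y_k>\ell$. A point on no wall is *regular*. The $K$-slot format is pairwise, with walls $y_j=y_k$ when $K<d$.

**Lemma 3.3 (Monotone allocation).** *In a pairwise format, each regular $\mathbf y$ has a unique optimal allocation $\pi(\mathbf y)$. Let $\mathbf y,\mathbf y'$ be regular. If $j$ is ahead at $\mathbf y'$ of every wall that it is ahead of at $\mathbf y$, then $\pi_j(\mathbf y)\le\pi_j(\mathbf y')$.*

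The proof is in Appendix A.1.

### 3.3 The dichotomy

**Theorem 3.4 (Dichotomy).** *Fix a finite set $\mathcal F$ of formats. Consider markets in which each request has a format in $\mathcal F$ or is a $K$-slot auction of any size.*

*(a) If every format in $\mathcal F$ is pairwise, an exact rational FPPE can be computed in deterministic polynomial time. The equilibrium bids are unique for almost all ranking weights.*

*(b) Otherwise, for every rational $\eta>0$ there is a constant $\delta>0$ such that finding a $\delta$-FPPE is PPAD-complete, even when every quality score is $1$ or $1+\eta$. Some such market has several equilibrium bid vectors, and still does after every sufficiently small change of its ranking weights.*

Part (a) follows from Propositions 3.6, 5.3, and 5.4. Part (b) is Proposition 6.2.

**Corollary 3.5.**

*(i) The convex hull of a downward-closed family of winner sets is pairwise if and only if the family is a matroid.*

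*(ii) Let three ads compete for two slots, and let ad $j$ keep a fraction $\omega_j$ of its clicks in the second slot. If $0<\omega_1<\omega_2=\omega_3<1$, the format is not pairwise.*

*(iii) Consider a linear Fisher market in which buyer $j$ pays $\tau_{ij}>0$ times the market price of good $i$, and taxes are not rebated. An exact equilibrium can be computed in polynomial time.*

The proof is in Appendix A.3. By (i), even a choice between one wide ad and two narrow ones falls on the hard side.

### 3.4 Existence and uniqueness

**Proposition 3.6.** *Every market has an FPPE. If all formats are pairwise, the equilibrium bids are unique for all ranking weights outside a set of measure zero.*

The proof (Appendix A.2) shows that two different bid vectors force a cycle of ties.

## 4 One-Parameter Smoothing and Its Guarantees

Throughout Sections 4 and 5, all formats are pairwise. Let $x_j=\log b_j$ and $y_{ij}=x_j+\log q_{ij}$.

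**Why not entropy.** The Fermi–Dirac rule of [21] is built for the $K$-slot polytope, and it is not piecewise linear. We instead perturb the bids, following Borgs et al. [4], but along a single line. One line suffices because it is transversal to every wall.

For a temperature $0<T<1$, define
$$\mathbf p^T_i(\mathbf x)=\int_0^1\pi_i\big((y_{ij}+\theta Tj)_j\big)\,d\theta,\qquad u_j^T(\mathbf x)=\sum_ir_{ij}\,p^T_{ij}(\mathbf x).$$
Here campaign $j$ is perturbed in proportion to its index. The integrand is defined for all but finitely many $\theta$.

### 4.1 The residual controls every bid

Put
$$v_j(\mathbf x)=\max\{u^T_j(\mathbf x)/B_j,\ 1/\mathrm{cap}_j\},\qquad \rho_j(\mathbf x)=x_j+\log v_j(\mathbf x).$$
The residual $\rho_j$ vanishes exactly when campaign $j$ respects both its budget and its cap under the smoothed allocation, and reaches one of them.

**Lemma 4.1.** *For all $\mathbf x,\mathbf x'$, we have $\|\mathbf x-\mathbf x'\|_\infty\le\|\rho(\mathbf x)-\rho(\mathbf x')\|_\infty$.*

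*Proof.* Let $j$ maximize $x_j-x'_j$. Then $x_j-x_k\ge x'_j-x'_k$ for all $k$, so Lemma 3.3 gives $v_j(\mathbf x)\ge v_j(\mathbf x')$. Hence $\rho_j(\mathbf x)-\rho_j(\mathbf x')\ge x_j-x'_j$. Now exchange $\mathbf x$ and $\mathbf x'$. ∎

This is the usual comparison argument for monotone scalable systems [22]. It takes over the role that strong convexity has in [21].

### 4.2 The allocation is a monotone circuit

A *monotone circuit for $j$* is a straight-line program whose inputs are $x_j$, the differences $x_j-x_k$, and constants. Its gates are $\min$, $\max$, addition, and multiplication by a positive constant.

**Lemma 4.2.** *One can construct a monotone circuit for $j$ with $\mathrm{poly}(L)$ gates that computes $u_j^T$. Its constants have magnitude at most $2^{\mathrm{poly}(L)}/T$ and can be approximated to any number of bits in polynomial time.*

The proof (Appendix B) writes the set of $\theta$ at which $j$ wins as a union of intervals.

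## 5 An Exact Solver

### 5.1 From circuits to games

We use the following known result.

**Theorem 5.1.** *Satisfiability over the reals of a finite system of inequalities $z\le\max\{z',z''\}+c$, with integer constants $c$ given in binary, is decidable in deterministic polynomial time.*

This *max-atom problem* is polynomial-time equivalent to mean-payoff games [2, 3, 17]. These reduce to deterministic discounted games [24], which are solved in polynomial time by [16, Theorem 2]; see also [25].

**Lemma 5.2.** *For each $j$, let $G_j$ be a monotone circuit for $j$ with rational constants. Let $R,\kappa>0$ be rational. Suppose that on the box $[-R,R]^M$ we have $G_j<-\kappa$ where $x_j=-R$, and $G_j>\kappa$ where $x_j=R$. Then a point of the box with $|G_j(\mathbf x)|\le\kappa$ for all $j$ can be found in polynomial time.*

The proof (Appendix C.1) rewrites a damped pacing step using averages, and then replaces each average by comparisons.

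### 5.2 Refining the logarithm

The only part of $\rho_j$ that is not piecewise linear is the logarithm, which we replace by tangents. Fix an integer $R=\mathrm{poly}(L)$ with $|\log v_j|\le R-1$ everywhere. Let $A$ be the set of multiples of $1/4$ in $[-R,R]$.

**Algorithm 1.** Set $\kappa=T/128$ and $A_j=A$ for every $j$. Repeat the following $\lceil\log_2(1/T)\rceil+2$ times.

1. Form the circuits $G_j(\mathbf x)=x_j+\min_{a\in A_j}\{a-1+e^{-a}v_j(\mathbf x)\}$.
2. Round their constants so that each $G_j$ changes by at most $\kappa$ on $[-R,R]^M$.
3. Apply Lemma 5.2 to obtain $\mathbf x$, and set $A_j=A\cup\{-x_j\}$.

**Proposition 5.3.** *Algorithm 1 runs in time $\mathrm{poly}(L,\log(1/T))$ and ends with $\|\rho(\mathbf x)\|_\infty\le T$.*

### 5.3 Rounding to the hard equilibrium

**Proposition 5.4.** *For a suitable $T=2^{-\mathrm{poly}(L)}$, any rational $\mathbf x$ with $\|\rho(\mathbf x)\|_\infty\le T$ can be converted in polynomial time into an exact rational FPPE.*

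The reason is that walls and budget constraints are both linear in the reciprocal bids $1/b_j$. The two propositions are proved in Appendices C.2 and C.3.

## 6 Hardness

### 6.1 Markets that solve equations

Write $\langle t\rangle$ for $t$ clipped to $[-1,1]$.

**Lemma 6.1 (Simulation).** *Fix a rational $\eta>0$ and a non-pairwise format $P$. There are rational constants $g>1$ and $\varepsilon>0$ with the following property. Take $n\ge2$ equations, one per unknown, each of the form*
$$z_j=\langle\min\{\tau,\tau'\}\rangle\quad\text{or}\quad z_j=\langle\max\{\tau,\tau'\}\rangle .$$
*Let each term be one of the following, with rational parameters:*

- *an inverter $\tau=-g(z_k+c)$, where $|c|\le1/2$;*
- *a shift, defined by $1+\varepsilon\tau=\gamma(1+\varepsilon z_k)$, where $1/2\le\gamma\le2$.*

*One can build in polynomial time a market with $O(n\log n)$ requests and quality scores in $\{1,1+\eta\}$ such that, in every $\varepsilon$-FPPE, the numbers $z_j=(b_j-1)/\varepsilon$ solve the equations. Inverters use the format $P$. All other requests have one slot and two candidates.*

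The proof is in Appendix D.1. A campaign follows its inputs provided that they affect its spend more than its outputs do. A quality score of $1+\eta$ lets a campaign drive a slightly larger one, so a chain of campaigns can drive any load.

### 6.2 Non-pairwise formats are PPAD-complete

**Proposition 6.2.** *Theorem 3.4(b) holds with $\delta=\varepsilon$.*

The proof (Appendix D.2) builds the gates of Pure-Circuit from inverters.

### 6.3 The games cannot be avoided

**Proposition 6.3.** *Fix a rational $\eta>0$. Every mean-payoff game with $n\ge2$ vertices of out-degree two translates into a single-slot market with $O(n\log n)$ requests and quality scores in $\{1,1+\eta\}$. In every FPPE, $b_v>1$ if and only if the maximizer can secure a nonnegative mean payoff from $v$. Once a common scale is fixed, each number in the market is an affine function of at most one edge weight.*

The proof is in Appendix D.3. Any algorithm for Theorem 3.4(a) is therefore also an algorithm for mean-payoff games.

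## 7 Discussion

**Limitations.** The polynomial running time relies on the recent results behind Theorem 5.1. The reductions in both directions, the uniqueness statements, and the PPAD-completeness do not. The polynomial is large, and we do not propose the algorithm for production use. The constant $\delta$ shrinks with $\eta$ and depends on the format.

**Open theoretical questions.** (i) *Additive boosts:* scores of the form $q_{ij}b_j+a_{ij}$ keep the allocation monotone but break Lemma 4.1. We do not know the complexity of finding an equilibrium in that case. (ii) *Strong polynomiality:* can Theorem 3.4(a) be achieved with a number of operations independent of the bit length?

## 8 Conclusion

When ranking equals billing, a convex program makes first-price pacing tractable for every format. Under arbitrarily small differences between the two, only the pairwise formats stay tractable, unless PPAD is easy. They are also the only formats for which the price anchor stays generically well defined.

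## A Deferred Proofs for Section 3

### A.1 Proof of Lemma 3.3

Every edge of the optimal face at $\mathbf y$ is contested, since a small change of the scores exposes it. Its wall contains $\mathbf y$. So at a regular point the optimal face is a vertex, and this vertex is constant on each cell of the wall arrangement. On exactly one wall, all edges of the optimal face are parallel, so the face is a vertex or a single edge belonging to that wall.

Move $\mathbf y$ and $\mathbf y'$ within their cells so that the segment from $\mathbf y$ to $\mathbf y'$ crosses one wall at a time. The vertices chosen just before and just after a crossing lie in the optimal face at the crossing. Hence $\pi_j$ changes only at walls that involve $j$. By hypothesis, the segment crosses such a wall only into the side where $j$ is ahead. On that side, the endpoint of the edge with the larger $j$-coordinate has the higher score. ∎

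### A.2 Proof of Proposition 3.6

**Existence.** Define $\beta_j(\mathbf p)=1/\max\{u_j/B_j,1/\mathrm{cap}_j\}$. This function is continuous, with values in an interval $[\underline b_j,\mathrm{cap}_j]$, where $\underline b_j=1/\max\{\sum_ir_{ij}/B_j,1/\mathrm{cap}_j\}>0$. Map $(\mathbf b,\mathbf p)$ to $\beta(\mathbf p)$ together with the set of allocations optimal at $\mathbf b$. Kakutani's theorem gives a fixed point, which is an FPPE.

**Uniqueness.** Let $(\mathbf b,\mathbf p)$ and $(\mathbf b',\mathbf p')$ be equilibria. Suppose $\mu=\max_jb_j/b'_j>1$, and let $Q$ be the set of campaigns attaining the maximum. For $j\in Q$ we have $b'_j<\mathrm{cap}_j$, so
$$u_j(\mathbf p')=B_j/b'_j>B_j/b_j\ge u_j(\mathbf p).\tag{1}$$

Fix a request $i$, and let $\mathbf y,\mathbf y'$ be its log-scores at $\mathbf b$ and $\mu\mathbf b'$. Then $\mathbf y\le\mathbf y'$, with equality exactly on $Q$. Join two candidates in $Q$ if $\mathbf y$ lies on a wall between them, and call the connected components *classes*. We claim that each class $C$ satisfies
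$$\sum_{j\in C}s_{ij}(p_{ij}-p'_{ij})\ge0.\tag{2}$$

By linearity it suffices to treat vertices $\mathbf p_i,\mathbf p'_i$ of the two optimal faces. Choose $\bar{\mathbf y}$ equal to $\mathbf y$ on $Q$, strictly between $\mathbf y$ and $\mathbf y'$ elsewhere, and on no wall involving a candidate outside $Q$.

The two vertices are the values of $\pi$ at regular points arbitrarily close to $\mathbf y$ and $\mathbf y'$. In both points, replace the coordinates outside $Q$ by those of $\bar{\mathbf y}$. By Lemma 3.3, this weakly lowers the first allocation on $Q$ and weakly raises the second. Both new allocations lie in the optimal face at $\bar{\mathbf y}$. Each edge of that face changes two coordinates of one class and preserves total score. So $\sum_{j\in C}s_{ij}p_j$ is constant on the face, which proves (2).

By (1), every $j\in Q$ has a request $i$ with $p_{ij}<p'_{ij}$. By (2), its class there contains some $k$ with $p_{ik}>p'_{ik}$. Following such steps $j\to k$ gives a cycle of distinct campaigns. At each step, $q_{ij}b_j/(q_{ik}b_k)$ lies in a finite set determined by the format.

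Multiplying around the cycle cancels the bids, so $\prod q_{ij}/q_{ik}$ lies in a finite set. No weight occurs in both numerator and denominator, because $p-p'$ has opposite signs on the two. There are finitely many possible relations of this kind, and each holds on a set of measure zero. ∎

### A.3 Proof of Corollary 3.5

**(i)** For a matroid, positive scores select faces of the base polytope, whose edges have directions $\mathbf e_j-\mathbf e_k$. Conversely, a pairwise $0/1$ polytope has only walls of the form $y_j=y_k$. For distinct positive scores, the optimum then depends only on their order. Rapidly decreasing scores show that it is the greedy set. By continuity, greedy is optimal for all nonnegative scores, and this characterizes matroids [19, Chapter 40].

**(ii)** The format is the convex hull of the points $\mathbf e_j+\omega_k\mathbf e_k$ with $j\ne k$. Put $t_j=(1-\omega_j)s_j$ and $m_j=\omega_j/(1-\omega_j)$. Placing $j$ above $k$ scores $t_j+m_jt_j+m_kt_k$, where $m_1<m_2=m_3$.

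If $t_1>t_2>t_3$ are all close to $1$, the unique optimum places ad 2 above ad 3. If $t_3$ is then lowered to nearly $0$, it places ad 1 above ad 2. Lowering a rival's score has reduced the allocation of ad 2, on an open set of scores. Lemma 3.3 rules this out for pairwise formats.

**(iii)** We may assume that every buyer values some good and every good is valued. Make each good a single-slot request among the buyers who value it. Let $r_{ij}$ be the utility per unit and put $q_{ij}=r_{ij}/\tau_{ij}$.

Give all buyers a cap $H>MB_{\max}q_{\max}/(q_{\min}r_{\min})$. No buyer bids $H$ in an FPPE. Otherwise, on a good that this buyer values, some winner would spend at least $Hq_{\min}r_{\min}/(Mq_{\max})>B_{\max}$. Hence all budgets are spent.

Set the price of good $i$ to $c_i=\max_js_{ij}$. Buyer $j$ obtains at most $1/b_j$ utility per unit of money, with equality on the goods it receives. It pays $\sum_i\tau_{ij}c_ip_{ij}=S_j=B_j$, and all goods are sold. ∎

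## B Deferred Proof for Section 4

We prove Lemma 4.2. Fix a request and a candidate $j$. At parameter $\theta$, candidate $j$ is ahead of a given wall with $k$ when $D+\theta T(j-k)>0$, where $D$ is $x_j-x_k$ plus the logarithm of a rational. This condition reads

- $\theta<\alpha$, with $\alpha=D/(T(k-j))$, if $k>j$;
- $\theta>-\alpha'$, with $\alpha'=D/(T(j-k))$, if $k<j$.

Within $(0,1)$, a conjunction of such conditions therefore holds on an interval $(-\alpha',\alpha)$. Here $\alpha$ is a minimum of terms of the first kind and $1$, and $\alpha'$ is a minimum of terms of the second kind and $0$. Both are monotone circuits for $j$.

A union of intervals $(-\alpha'_t,\alpha_t)$ has length
$$\min_{\Pi}\ \sum_{C\in\Pi}\max\Big\{0,\ \max_{t\in C}\alpha_t+\max_{t\in C}\alpha'_t\Big\},\tag{3}$$
where $\Pi$ ranges over partitions of the indices. Indeed, each partition gives a cover of the union. Equality holds when the nonempty intervals are grouped by connected component and the empty ones are singletons.

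**Formats in $\mathcal F$.** Fix a level $h>0$. For each cell on which $\pi_j\ge h$, form the conjunction stating that $j$ is ahead of all walls it is ahead of in that cell. By Lemma 3.3, a regular point has $\pi_j\ge h$ exactly when one of these conjunctions holds. Their number is constant. So (3) is a circuit of constant size for the length of $\{\theta:\pi_j\ge h\}$. Since $\pi_j$ takes finitely many values, $p^T_{ij}$ is a positive combination of these lengths.

**$K$-slot formats.** Sort the rivals' values with a comparator network, obtaining $\alpha_1\le\alpha_2\le\cdots$ and $\alpha'_1\le\alpha'_2\le\cdots$. Truncate the two lists from above at $1$ and $0$ respectively, and pad them with these values.

Candidate $j$ wins exactly when, for some $1\le t\le K$, it is outranked by at most $t-1$ rivals $k>j$ and at most $K-t$ rivals $k<j$. So it wins on the union of the intervals $(-\alpha'_{K+1-t},\alpha_t)$.

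Both endpoints are nondecreasing in $t$. In particular, an empty interval separates the earlier intervals from the later ones. Each component therefore consists of consecutive indices, and (3) may be restricted to partitions into consecutive blocks. Dynamic programming evaluates that minimum with polynomially many gates.

Summing over requests with weights $r_{ij}$ gives $u^T_j$. All constants are rationals of length $\mathrm{poly}(L)$, their logarithms, or such rationals divided by $T$. ∎

## C Deferred Proofs for Section 5

### C.1 Proof of Lemma 5.2

Introduce $x_0=0$, so that every variable input of $G_j$ is a difference $x_j-x_k$.

**Step 1 (averages).** Number the nodes of $G_j$ as $g_1,g_2,\dots$ in order of evaluation. Let $C\ge2$ be an integer that bounds all multipliers, and put $\hat g_t=x_j-g_t/C^t$.

For an input, $\hat g_t$ is a convex combination of $x_j$ and $x_k$, or it is $x_j$ plus a constant. For $s<t$ and $0<a\le C$,
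$$x_j-ag_s/C^t=aC^{s-t}\hat g_s+(1-aC^{s-t})x_j$$
is a convex combination. This handles multiplication. It also handles $\min$ and $\max$, which exchange roles. For $g_t=g_s+g_{s'}$, the weights on $\hat g_s$ and $\hat g_{s'}$ sum to at most $2/C\le1$, and the rest goes on $x_j$.

Thus, for a power $\Lambda_j$ of $C$, the function $\Phi_j=x_j-G_j/\Lambda_j$ is computed using $\min$, $\max$, additive constants, and convex combinations. On the box, all intermediate values are bounded by a number of polynomial bit length.

**Step 2 (comparisons).** Up to an error of $2^{-n}|a-b|$, a convex combination of $a$ and $b$ is computed by $n$ midpoints, following the binary expansion of its weight. To approximate a midpoint, suppose $|a-b|\le2D$ and apply
$$(a,b)\mapsto\big(\max\{a,b\}-D/2,\ \min\{a,b\}+D/2\big).$$
The sum is unchanged, and the two entries now differ by at most $D$. (This fold is modeled on the node potentials of Zadeh's networks [23].) Repeating it with $D/2,D/4,\dots$ brings both entries exponentially close to the midpoint.

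The exact gates are $1$-Lipschitz in the maximum norm, so the errors at most add. We obtain a circuit $\tilde\Phi_j$ of polynomial size, using only $\min$, $\max$, and additive rational constants, with $|\tilde\Phi_j-\Phi_j|\le\kappa/\Lambda_j$ on the box.

**Step 3 (a fixed point).** Let $\Psi_j$ be $\tilde\Phi_j$ clipped to $[x_0-R,x_0+R]$. The map $\Psi$ is monotone and bounded. Hence there is a greatest $\mathbf x$ with $\mathbf x\le\Psi(\mathbf x)$, and it is a fixed point.

Give each gate a variable that is bounded above by the gate's expression. This turns $\mathbf x\le\Psi(\mathbf x)$ into a max-atom system, whose solutions can be translated so that $x_0=0$. Scale the constants to integers. Rounding a solution up gives a solution, so the greatest solution is integral. We find each coordinate by binary search, adding the inequality $x_0\le x_j-c$ and applying Theorem 5.1.

At the fixed point, $x_j>-R$ implies $\tilde\Phi_j\ge x_j$, and hence $G_j\le\kappa$. Likewise $x_j<R$ implies $G_j\ge-\kappa$. The hypothesis now excludes $x_j=\pm R$, so both bounds hold. ∎

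### C.2 Proof of Proposition 5.3

By Lemma 4.2, each $G_j$ is a monotone circuit for $j$. Its sensitivity to its constants is at most $2^{\mathrm{poly}(L,\log(1/T))}$. So one polynomial precision suffices for the rounding in every iteration.

The tangent indexed by $a$ exceeds $\log v_j$ by $e^d-1-d$, where $d=\log v_j-a$. This excess is nonnegative, and it is at most $d^2$ when $|d|\le1$. The grid $A$ therefore gives $0\le G_j-\rho_j\le1/64$. By the choice of $R$, the hypothesis of Lemma 5.2 holds.

Each iterate $\mathbf x^t$, $t=0,1,\dots$, satisfies $|G_j|\le2\kappa$ for the unrounded circuits of its iteration. Hence $E_t:=\|\rho(\mathbf x^t)\|_\infty\le1/32$.

Now evaluate the tangent $a=-x^t_j$ at $\mathbf x^{t+1}$. By Lemma 4.1,
$$|d|=|\rho_j(\mathbf x^{t+1})+x^t_j-x^{t+1}_j|\le2E_{t+1}+E_t\le\tfrac3{32}.$$
Therefore $E_{t+1}\le\frac3{32}(2E_{t+1}+E_t)+2\kappa$, which gives $E_{t+1}\le E_t/2+3\kappa$. It follows that $E_t\le2^{-t}+6\kappa$. This is at most $T$ at the last iterate. ∎

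### C.3 Proof of Proposition 5.4

We use a standard *gap property* [18, Chapter 10]. For a rational linear system of encoding length $\ell$, the least possible maximum violation is the value of a linear program. It is therefore either zero or at least $2^{-\mathrm{poly}(\ell)}$.

**Sampling the line.** Let $W=\mathrm{poly}(L)$ be the number of walls over all requests. Compute the values of $\theta$ at which they are crossed, to within $T/(16(W+1))$, and cut $[0,1]$ at the computed values. Let $\Theta$ be the set of midpoints of the pieces longer than $T/(2(W+1))$.

At each $\theta\in\Theta$ we know the side of every wall. We therefore know the optimal vertex $\pi_i^\theta$ of every request, by sorting or by table lookup. The cells represented in $\Theta$ cover all of $[0,1]$ except a set of length at most $T$. So $\mathbf p_i^T(\mathbf x)$ is within $T$, in each coordinate, of a convex combination of the $\pi_i^\theta$.

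**The capped campaigns.** Compute a set $Q$ that contains every $j$ with $x_j\ge\log\mathrm{cap}_j-T$, and no $j$ with $x_j<\log\mathrm{cap}_j-2T$. For $j\notin Q$, the bound $|\rho_j|\le T$ forces $|\log(e^{x_j}u^T_j/B_j)|\le T$.

**The linear system.** Consider the following constraints on $w_j=1/b_j$ and $\mathbf p$.

1. $w_j\ge1/\mathrm{cap}_j$, with equality for $j\in Q$.
2. $\sum_ir_{ij}p_{ij}\le B_jw_j$, with equality for $j\notin Q$.
3. Each $\mathbf p_i$ is a convex combination of the $\pi_i^\theta$, $\theta\in\Theta$.
4. For each wall and each $\theta\in\Theta$, the scores lie weakly on the side that they occupy at $\theta$.

The last constraints are linear, because $b_j\ge\gamma b_k$ is equivalent to $w_k\ge\gamma w_j$. The system has encoding length $\mathrm{poly}(L)$, independently of $T$.

Take $w_j=e^{-x_j}$ and the convex combinations found above. Constraint 4 for a given $\theta$ holds exactly at the point $(w_je^{-\theta Tj})_j$. So every constraint is violated by at most $2^{\mathrm{poly}(L)}T$. For a suitable $T=2^{-\mathrm{poly}(L)}$, the gap property makes the system feasible, and linear programming finds a rational solution.

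By constraint 4, the scores of this solution lie in the closure of every sampled cell. Hence every $\pi_i^\theta$ is optimal, and so is $\mathbf p_i$. Constraints 1 and 2 give the remaining equilibrium conditions. ∎

## D Deferred Proofs for Section 6

### D.1 Proof of Lemma 6.1

**The edge.** Let $[\mathbf p^\circ,\mathbf p^\circ+\Delta]$ be a contested edge of $P$ on which at least three coordinates change. The direction $\Delta$ is orthogonal to a positive vector. After reorienting and renumbering, we may therefore assume $\Delta_1,\Delta_2>0>\Delta_3$.

The positive score vectors that expose the edge form a relatively open subset of $\Delta^\perp$. By varying coordinates 1 and 3, we find a rational one, $\mathbf s^\circ$, with $s^\circ_1\Delta_1\ne s^\circ_2\Delta_2$. Rescale it, and exchange coordinates 1 and 2 if necessary, so that
$$s_1^\circ\Delta_1=1,\qquad g:=s^\circ_2\Delta_2>1.$$
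For $\mathbf s$ near $\mathbf s^\circ$, every optimal allocation has the form $\mathbf p^\circ+f\Delta$ with $f\in[0,1]$. Moreover $f=1$ if $\mathbf s\cdot\Delta>0$, and $f=0$ if $\mathbf s\cdot\Delta<0$.

Put
$$C=\max\{1/\Delta_1,1/\Delta_2\}\ge1,\qquad\lambda=\frac{1+\eta/2}{1+\eta}<1,\qquad\sigma=\frac{1-\lambda}{22C}.$$
Choose $\varepsilon\le\sigma/4$ so small that the inverter requests below have scores in this neighborhood of $\mathbf s^\circ$ whenever $|z_j|,|z_k|\le1$.

A *fixed bidder* is a campaign that takes part in one request and whose budget is three times its cap times its billing rate. It bids its cap in every $\varepsilon$-FPPE. All other campaigns have cap $1+\varepsilon$, and we write their bids as $1+\varepsilon z_j$.

**Links.** A *link* from $k$ to $j$ is a request of one of three kinds.

- *Inverter.* The format is $P$ and $q=r=\mathbf s^\circ$. Campaigns $j$ and $k$ take coordinates 1 and 2. A fixed bidder in coordinate 3 bids $1+\varepsilon gc/(s^\circ_3\Delta_3)$. Fixed bidders in any other coordinates bid $1$. Then $\mathbf s\cdot\Delta=\varepsilon(z_j+g(z_k+c))$.
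- *Shift.* There is one slot, with $q=r=1$ for $j$ and $q=r=\gamma$ for $k$.
- *Copy of size $m$.* There is one slot, with $q=m$ for both campaigns. The billing rate is $m$ for $j$ and $m/(1+\eta)$ for $k$.

Each link has a threshold $\tau$, which is the corresponding term of the lemma, or $z_k$ for a copy. Its allocation is described by some $f\in[0,1]$, with $f=1$ if $z_j>\tau$ and $f=0$ if $z_j<\tau$.

The link gives $j$ a constant plus $mf$ billed results, where the *size* $m$ is $1$ for inverters and shifts. The billed results of $k$ range over an interval whose length we call the *load*. The three loads are $g$, $\gamma$, and $m/(1+\eta)$. In every link, the billing rate of $j$ is at most $C$ times the size, and that of $k$ is at most $C$ times the load.

**Buffers.** For each unknown, create a campaign $j$ of size $m_j=1$ with two incoming links, one per term. Follow it by a chain of $H$ buffer campaigns. The $t$-th has size $(1+\eta/2)^t$ and one incoming copy link of that size from its predecessor. Every term that uses the unknown takes its link from the last campaign of this chain.

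Choose $H=O(\log n)$ with $\lambda(1+\eta/2)^H\ge2n\max\{g,2\}$. Then the links leaving any campaign $j$ have total load at most $\lambda m_j$. Under any allocation, the links at $j$ yield at most $3Cm_j$ billed results in total.

**Floors and budgets.** Give each non-fixed campaign $j$ one more single-slot request, against a fixed bid of $1-\varepsilon$, with all weights and rates equal to $6Cm_j$. Let $a_j\le3Cm_j$ be the sum, over the links at $j$, of its least billed results for $f\in[0,1]$. Let $\iota_j=1$ if $j$ represents a $\max$ equation, and $\iota_j=0$ otherwise. Set
$$B_j=6Cm_j+a_j+\Big(\iota_j+\frac{1+\lambda}2\Big)m_j\ \le\ 11Cm_j .$$

**Correctness.** Take an $\varepsilon$-FPPE. If $z_j<-1$, then $j$ loses its floor request and spends at most $B_j/2$. It would then have to bid its cap, a contradiction. So all $z_j$ lie in $[-1,1]$, and the links behave as described.

Let $\tau^*$ be the maximum of the thresholds entering $j$ if $\iota_j=1$, and their minimum otherwise.

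Suppose $z_j>\tau^*$ and $z_j>-1$. Then $j$ wins its floor request, and at least $\iota_j+1$ incoming links have $f=1$. So
$$u_j\ge B_j+(1-\lambda)m_j/2\ge(1+\sigma)B_j .$$
Hence $S_j\ge(1-\varepsilon)(1+\sigma)B_j>(1+\varepsilon)B_j$, which is not allowed.

Suppose $z_j<\tau^*$ and $z_j<1$. Then at most $\iota_j$ incoming links have $f>0$, and the outgoing links add at most $\lambda m_j$ to their least values. So
$$u_j\le B_j-(1-\lambda)m_j/2\le(1-\sigma)B_j .$$
Hence $S_j\le(1+\varepsilon)(1-\sigma)B_j<(1-\varepsilon)B_j$, which is not allowed below the cap.

Therefore $z_j=\langle\tau^*\rangle$. The buffers copy exactly, and all the equations hold. ∎

### D.2 Proof of Proposition 6.2

**Hardness.** An instance of Pure-Circuit consists of variables, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
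- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [9].

Read $z=1$ as $1$, $z=-1$ as $0$, and every other value as $\bot$. The equation $z_w=\langle\min\{-gz_u,-gz_v\}\rangle$ implements NOR.

For PURIFY, choose $h$ with $g^{2h}\ge2$. Use two chains of $2h$ inverters, each step being an equation with $\tau=\tau'$. The first inverter has $c=1/2$ in one chain and $c=-1/2$ in the other, and all later ones have $c=0$. The outputs are $\langle g^{2h}(z_u\pm1/2)\rangle$. Both equal $z_u$ when $z_u=\pm1$. The first is $1$ when $z_u\ge0$, and the second is $-1$ when $z_u\le0$. Lemma 6.1 completes the reduction.

**Membership.** With $\beta$ as in Appendix A.2, consider the map
$$(\mathbf b,\mathbf p)\mapsto\big(\beta(\mathbf p),\mathbf p'\big),\qquad \mathbf p'_i=\mathrm{Proj}_{P_i}\big(\mathbf p_i+\mathbf s_i(\mathbf b)\big).$$
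It maps a polytope to itself, is computable in polynomial time, and has Lipschitz constant $2^{\mathrm{poly}(L)}$. Finding a point that it moves by at most $\zeta$, with $\zeta$ given in binary, is therefore in PPAD [11]. At such a point, $\mathbf p'_i$ is exactly optimal for $\mathbf s_i+\mathbf p_i-\mathbf p'_i$, which is within $\zeta$ of $\mathbf s_i$.

Optimality of $\mathbf p'_i$ is a linear condition on the bids, of length $\mathrm{poly}(L)$. For $K$ slots, it says that $s_{ij}\ge s_{ik}$ whenever $p'_{ij}>0$ and $p'_{ik}<1$. For a fixed format, it says that each vertex of the smallest face containing $\mathbf p'_i$ scores at least as much as every other vertex.

Also require each bid to lie in an interval around $\beta_j(\mathbf p')$. Choose its endpoints of length $\mathrm{poly}(L)$, within a factor $1\pm\delta$ of $\beta_j(\mathbf p')$, and at most $\mathrm{cap}_j$. If $\beta_j(\mathbf p')=\mathrm{cap}_j$, let the interval be that single point.

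The vector $\mathbf b$ violates this system by at most $2^{\mathrm{poly}(L)}\zeta$. By the gap property, the system is feasible for a suitable $\zeta=2^{-\mathrm{poly}(L)}$. Any solution forms a $\delta$-FPPE with $\mathbf p'$.

**Multiplicity.** Apply Lemma 6.1 to the equations $z_1=\langle-gz_2\rangle$ and $z_2=\langle-gz_1\rangle$. Temporarily give campaign 1 a budget that it cannot exhaust, and take an FPPE, so that $z_1=1$. The correctness argument of Appendix D.1 still applies to every other campaign, and gives $z_2=-1$.

The threshold of campaign 1 is then $g>z_1$, so it spends less than its original budget. We thus have an FPPE of the original market. Exchanging the two campaigns gives a second one.

A small change of the ranking weights moves the thresholds and floors only slightly, and leaves sizes and loads unchanged. Since $g>1$, the same argument gives equilibria near both $(1,-1)$ and $(-1,1)$. ∎

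### D.3 Proof of Proposition 6.3

Let $a_e$ be the integer edge weights. Apply Lemma 6.1 with one unknown per vertex, using $\max$ at the maximizer's vertices and $\min$ at the minimizer's. Edge $e$ becomes a shift with $\gamma_e=1+\zeta(2na_e+1)$. No inverter is used, so all requests have one slot.

Choose $\zeta>0$ of polynomial bit length so that, for every edge,
$$2na_e<\zeta^{-1}\log\gamma_e\le2na_e+1,\qquad n\,|\log\gamma_e|<\log(1+\varepsilon).$$
A simple cycle then has $\sum\log\gamma_e>0$ if its weight is nonnegative, and $\sum\log\gamma_e<0$ otherwise.

In an FPPE, $x_u=\log b_u$ is the maximum or minimum of $x_{u'}+\log\gamma_{uu'}$ over the successors $u'$ of $u$, clipped to $[\log(1-\varepsilon),\log(1+\varepsilon)]$.

Suppose the maximizer can secure a nonnegative mean payoff from $v$. It can then do so with a positional strategy [10]. Let the minimizer always choose an edge that attains the minimum above. Along the resulting play, $x_u\ge x_{u'}+\log\gamma_{uu'}$ whenever $b_u$ is below its cap.

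If the play closed a cycle before reaching a capped campaign, summing these inequalities would give $\sum\log\gamma_e\le0$ on a cycle of nonnegative weight. This is impossible, so the play reaches a capped campaign within $n$ steps. Hence
$$x_v\ge\log(1+\varepsilon)-n\max_e|\log\gamma_e|>0.$$

Otherwise the minimizer has a positional strategy that forces a negative mean payoff. The symmetric argument, with the floor in place of the cap, gives $x_v<0$. ∎
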